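# THE RESOLUTION LIMIT AND THE EXACT ERROR OF LEAST SQUARES ESTIMATION OF CORRELATION DIMENSION FOR TYPICAL MIXING LOGISTIC MAPS

Claude

*Autonomous unpublished manuscript*

Least squares estimation of correlation dimension is studied for logistic maps that have a mixing absolutely continuous invariant probability and a Collet–Eckmann, subexponentially recurrent critical orbit. This class contains the parameter value 4 and almost every parameter with such a probability. The empirical correlation integral at radii $r_n\to0$ is shown to be ratio consistent if and only if $n^2r_n\log n\to\infty$. At the boundary, the number of close pairs has a compound Poisson limit whose clusters are given by the derivatives along the critical orbit. The same condition is necessary and sufficient for the consistency of Serinko's estimator. When it holds, the estimator falls short of the dimension by $(18-24\log 2+o(1))/\log(1/r_n)$ in measure, for every map in the class. Its smallest attainable error is therefore asymptotic to $(9-12\log 2)/\log n$.

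## 1. Introduction

Let $T(x)=ax(1-x)$, $3<a\le4$, act on $\Omega=[0,1]$ and preserve an absolutely continuous probability $\mu$. The *correlation integral* and the *correlation dimension* [8] are

$$C(r)=\mu^2\{(x,y):|x-y|\le r\},\qquad \nu=\lim_{r\to0}\frac{\log C(r)}{\log r}.\tag{1}$$

One observes $\omega_i=T^i\omega_0$, $0\le i<n$, where $\omega_0$ has law $\mu$, and forms

$$N_n(r)=\#\{0\le i<j<n:|\omega_i-\omega_j|\le r\},\qquad C_n(r)=N_n(r)\Big/\binom n2.\tag{2}$$

A *design* is a finite set of radii. The least squares estimator $\hat\nu_n$ is the slope of the regression of $\log C_n(r)$ on $\log r$ over the design. It is undefined if $C_n$ vanishes at one of the radii.

Building on Cutler's study of the bias [6], Serinko [13] fixed $r_0>0$ and $0<s<1$, chose $r_n\to0$ and used the design

$$\{r_0r_ns^{-i}:0\le i<[m_n]\},\qquad m_n=\tfrac12(1+\log r_n/\log s).\tag{3}$$

For a class of weak Bernoulli systems he proved that $C_n(r_n)/C(r_n)\to1$ and $\hat\nu_n\to\nu$ in measure, provided that $r_n$ decreases slowly enough. In his example $a=4$, the requirement is that $r_n$ be at least of order $n^{-1/(2+2\varepsilon_0)}$ for some $\varepsilon_0>0$. His rate of convergence concerns the random error and leaves out the bias. This leaves two questions: how small may $r_n$ be, and how accurate can the estimator be made?

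Later work addresses the first question at the level of exponents. Baker and Todd [2] prove almost sure ratio consistency at radii of order $n^{-\beta}$, $\beta<2/\nu$, under exponential mixing and further conditions on scaling and early returns. Their main applications are to Gibbs–Markov maps and the Gauss map. For suitably mixing systems, the smallest distance between two orbit segments [3], or within one [17], is $n^{-2/\nu+o(1)}$. These statements do not decide what happens at the exponent $2/\nu$ itself.

Both questions are answered here under the assumptions of Section 3. These hold for $a=4$ and for almost every $a$ at which a mixing $\mu$ exists, and they imply $\nu=1$. First (Theorems 1 and 2), ratio consistency holds exactly when

$$n^2r_n\log n\to\infty,\tag{4}$$

and the limit law of $N_n(r_n)$ is found when this quantity has a finite positive limit. Second (Corollary 1), the design (3) is consistent exactly when (4) holds, and then

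$$\log(1/r_n)\,(1-\hat\nu_n)\xrightarrow{\mu}18-24\log2.\tag{5}$$

Thus Serinko's cutoff can be lowered to about its fourth power. This divides the error by about four, and no choice of $r_n$ does better. More generally (Theorem 3), every consistent deterministic design whose radii tend to zero and are broadly spread on the logarithmic scale has error at least $(1-o(1))/(2\log n)$. Narrow or data-dependent designs are not treated.

The logarithm in (4) comes from the inverse square root spikes of the invariant density along the critical orbit [11, 12, 16]. Their effect on $C(r)$ at $a=4$ was noticed in [8], and their effect on generalized dimensions is studied in [4]. The proofs below show that nearly all close pairs are created by two passages near the critical point, and that these passages behave like independent observations. Pairs that are close in time must be excluded with only a factor $(\log n)^{1/2}$ to spare. A short return estimate with an unspecified power, as in [5], is then insufficient. Lemma 3 supplies the order that is needed.

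Section 2 recalls facts about quadratic maps, and Section 3 states the assumptions and proves the estimates. The theorems follow in Section 4, and Section 5 evaluates the constants.

## 2. Background from one-dimensional dynamics

**2.1.** *Notation.* Write $|E|$ for Lebesgue measure, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Lebesgue norms on $\Omega$, $I_E$ for the indicator of $E$, and $B(x,t)=(x-t,x+t)$. Throughout,

$$L=\log(1/r),$$

and estimates involving $r$ are for small $r$. The constant $K$ may change from line to line, but never depends on $r$ or $n$.

**2.2.** *The critical orbit.* Put $c=1/2$, $c_k=T^kc$ and $D_k=|(T^{k-1})'(c_1)|$ for $k\ge1$. The map is *Collet–Eckmann* if $\liminf k^{-1}\log D_k>0$. In that case $c_k\ne c$, and for each $k$ there is a sign $\sigma_k$ such that

$$T^k(c+t)=c_k+\sigma_kaD_kt^2+O(t^4).\tag{6}$$

Write $k\sim l$ if $c_k=c_l$ and $\sigma_k=\sigma_l$. Then $k+i\sim l+i$ and $D_{k+i}/D_k=D_{l+i}/D_l$ for all $i\ge0$. For $e\in\mathbb Z$, the pairs $k\sim l$ with $l-k=e$ form the *$e$th chain*. A nonempty chain has the form $\{(k+i,l+i):i\ge0\}$.

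If $k\sim l$ and $k\ne l$, the critical orbit is eventually periodic and $D_l/D_k=\Lambda^{l-k}$, where $\Lambda=\lim D_k^{1/k}>1$. Hence different chains have different ratios $D_l/D_k$.

**2.3.** *The invariant density.* Let $h$ be the density of $\mu$, and let $\mathbf Pf(y)=\sum_{Tx=y}f(x)/|T'(x)|$ be the Perron–Frobenius operator.

**PROPOSITION 1** ([9–11]). *Suppose that $T$ is Collet–Eckmann and $\mu$ is mixing. There is $\lambda\in(0,1)$ such that, for all $j\ge0$ and all intervals $J\subseteq\Omega$,*

$$\big\|\mathbf P^jI_J-|J|h\big\|_1+\big\|\mathbf P^j(hI_J)-\mu(J)h\big\|_1\le K\lambda^j,\tag{7}$$

$$\mathbf P^j1\le Kg,\qquad h\le Kg,\qquad\text{where }g(x)=\sum_{k\ge1}D_k^{-1/2}|x-c_k|^{-1/2}.\tag{8}$$

*Moreover, $h$ is bounded away from zero near $c$.*

Estimate (7) expresses the spectral gap of Keller and Nowicki [10]; see also [16]. Estimate (8) is due to Nowicki [11], and the lower bound to Keller [9].

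Since $\int_E|x-z|^{-1/2}dx\le3|E|^{1/2}$, (8) gives

$$|T^{-j}E|+\mu(E)\le K|E|^{1/2}.\tag{9}$$

If $T^j$ is injective on an interval $J\subseteq\Omega$, then $\mathbf P^{j-1}I_J$ vanishes on one side of $c$. By (7), such an interval satisfies

$$|J|\le K\lambda^j.\tag{10}$$

**2.4.** *Distortion.* The critical values of the complex polynomial $T^j$ are $c_1,\dots,c_j$. If $B(y,t)$ contains none of them, each real inverse branch $\phi$ of $T^j$ on $B(y,t)$ is univalent on the disc with that diameter. Different branches have disjoint images, and Koebe's theorem gives

$$\big|\log(\phi'(z)/\phi'(z'))\big|\le K|z-z'|/t,\qquad z,z'\in B(y,t/2).\tag{11}$$

Because $T$ has negative Schwarzian derivative, $|(T^j)'|^{-1/2}$ is strictly convex on any interval free of critical points of $T^j$. On such an interval $(T^j)'$ takes the value 1 at most twice, so $x\mapsto T^jx-x$ is at most three-to-one.

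## 3. Preliminary results

The following are assumed from now on.

**ASSUMPTION A.** $T$ has a mixing absolutely continuous invariant probability $\mu$.

**ASSUMPTION B.** $T$ is Collet–Eckmann.

**ASSUMPTION C.** $k^{-1}\log|c_k-c|\to0$.

Assumption A holds on a set of parameters of positive measure [16]. Avila and Moreira [1] proved that almost every quadratic map without an attracting cycle is Collet–Eckmann and has polynomial critical recurrence. Hence B and C hold for almost every parameter satisfying A. Assumption C is used in the form

$$\min_{1\le k\le ML}|c_k-c|\ge r^{o(1)}\qquad\text{for each fixed }M.\tag{12}$$

The first lemma uses a dependence coefficient of Dedecker and Prieur [7].

**LEMMA 1.** *Let $F$ be a bounded Borel function on $\Omega^b$ whose total variation in each variable, the others being fixed, is at most $V$. If $i_1<\dots<i_b$ are at least $m$ apart, then*

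$$\Big|\mathbf EF(\omega_{i_1},\dots,\omega_{i_b})-\int F\,d\mu^b\Big|\le KbV\lambda^{m/2}.$$

PROOF. The conditional probability of $\{\omega_0\le t\}$ given $\omega_j$ is $\mathbf P^j(hI_{[0,t]})/h$, evaluated at $\omega_j$. Apply (7) at the $q$-quantiles of $\mu$, where $q=\lceil\lambda^{-j/2}\rceil$. Monotonicity in $t$ gives

$$\mathbf E\sup_t\big|\mu(\omega_0\le t\mid\omega_j)-\mu[0,t]\big|\le q^{-1}+Kq\lambda^j\le K\lambda^{j/2}.$$

Now condition on $\omega_{i_2}$, which determines all later variables. Integration by parts shows that the first variable can be integrated against $\mu$ at a cost of at most $KV\lambda^{m/2}$. The resulting function of $b-1$ variables obeys the same variation bound, so the step can be repeated. □

**LEMMA 2.** *The limit $\gamma=\lim_{t\to0}\mu(B(c,t))/(2t)$ exists in $(0,\infty)$. For each $\varepsilon>0$, the restriction of $h-\gamma$ to $B(c,r^\varepsilon)$ is the sum of a function that tends to zero uniformly and a function of $\mathbf L^1$-norm $O(r^2)$.*

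PROOF. Put $\gamma(t)=\mu(B(c,t))/(2t)$. Invariance and (9) give $\mu(B(c,t))\le\mu(TB(c,t))\le Kt$, so $\gamma(t)$ is bounded.

Fix $b\ge2$, and let $j=\lceil b\log t/\log\lambda\rceil$ and $f=\mathbf P^j1$. Then $\|f-h\|_1\le Kt^b$. For small $t$, (12) shows that $B(c,t^{1/2})$ contains none of $c_1,\dots,c_j$. Summing (11) over the branches gives $f=f(c)(1+O(t^{1/2}))$ on $B(c,t)$. Consequently $f(c)$ is bounded, and

$$\gamma(t')=f(c)+O(t^{1/2}),\qquad t/2\le t'\le t.$$

Summation over dyadic scales shows that $\gamma(t)$ has a limit $\gamma$, and that $f=\gamma+O(t^{1/2})$ on $B(c,t)$. The limit is positive by Proposition 1. Finally take $t=r^\varepsilon$ and $b\ge2/\varepsilon$. □

The constants in the main results are

$$w_{kl}=\frac{2\gamma^2}{a\sqrt{D_kD_l}},\qquad A=\sum_{k\sim l}w_{kl},\qquad\theta=\sum_{e\in\mathbb Z}\ \max_{k\sim l,\ l-k=e}w_{kl}.\tag{13}$$

Pairs are ordered, and an empty maximum is zero. Assumption B gives $0<\theta<A<\infty$.

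**PROPOSITION 2.** *As $r\to0$, $C(r)=(A+o(1))rL$. In particular, $\nu=1$.*

PROOF. Define the seminorms

$$\|f\|_{(r)}=\Big[\frac1{rL}\sum_i\Big(\int_{ir}^{(i+1)r}|f|\Big)^2\Big]^{1/2},\qquad\|f\|_*=\limsup_{r\to0}\|f\|_{(r)}.$$

The Cauchy–Schwarz inequality gives

$$\iint_{|x-y|\le r}|f(x)\tilde f(y)|\,dx\,dy\le3rL\,\|f\|_{(r)}\|\tilde f\|_{(r)}.\tag{14}$$

Also $\|f\|_{(r)}\le(rL)^{-1/2}\|f\|_1$ and $\|f\|_{(r)}\le L^{-1/2}\|f\|_2$. Thus $\|\cdot\|_*$ vanishes on bounded functions and, uniformly in $z\in\Omega$,

$$\big\||x-z|^{-1/2}\big\|_{(r)}\le K,\qquad\big\||x-z|^{-1/2}I_{\{|x-z|\ge r^{3\varepsilon}\}}\big\|_{(r)}\le K\varepsilon^{1/2}.\tag{15}$$

Let $f_k(x)=(aD_k|x-c_k|)^{-1/2}$ where $\sigma_k(x-c_k)>0$, and $f_k=0$ elsewhere. It will be shown that

$$\Big\|h-\gamma\sum_kf_k\Big\|_*=0.\tag{16}$$

Fix $p$. Take $W=B(c,\delta)$ so small that $T^iW\cap W=\varnothing$ for $1\le i\le p$, and put $Z=\{x:T^ix\notin W,\ 0\le i<p\}$. From $h=\mathbf P^ph$ one obtains

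$$h=\sum_{k=1}^p\mathbf P^k(hI_W)+\mathbf P^p(hI_Z).\tag{17}$$

On $Z$, the derivative of $T^p$ is bounded away from zero. Hence $\mathbf P^p(I_Z|\cdot-c_k|^{-1/2})$ is at most a multiple of $|\cdot-c_{k+p}|^{-1/2}$, the multiple depending on $p$ and $\delta$ but not on $k$. For each fixed $k$, linearization at $c_k$ bounds the same function by a constant plus $2(D_k/D_{k+p})^{1/2}|\cdot-c_{k+p}|^{-1/2}$. By (8), (15) and dominated convergence,

$$\|\mathbf P^p(hI_Z)\|_*\le K\sum_{k>p}D_k^{-1/2},$$

with $K$ independent of $p$ and $\delta$. The same bound holds for $\|\sum_{k>p}f_k\|_*$.

For $k\le p$, the function $\mathbf P^kI_W-f_k$ is bounded, by (6). It remains to estimate $\mathbf P^k((h-\gamma)I_W)$. By Lemma 2, the part coming from $B(c,r^\varepsilon)$ has seminorm $o(1)$. The other part is at most $Kg$ in absolute value and is supported where $r^{3\varepsilon}\le|x-c_k|\le4^p\delta$. By (15), its seminorm has upper limit at most

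$$K\varepsilon^{1/2}+K\sum_{l:\ 0<|c_l-c_k|\le4^p\delta}D_l^{-1/2}.$$

Letting $\varepsilon\to0$, then $\delta\to0$ and then $p\to\infty$ proves (16).

Direct integration shows that $\gamma^2(rL)^{-1}\iint_{|x-y|\le r}f_k(x)f_l(y)\,dx\,dy$ tends to $w_{kl}$ if $k\sim l$, and to zero otherwise. By (14) and (15) it is at most $Kw_{kl}$. The proposition follows from (14), (16) and dominated convergence. □

The next lemma controls pairs of observations that are close in time.

**LEMMA 3.** *Let $E_j=\{x\in\Omega:|T^jx-x|\le r\}$. Then $\sum_{j\ge1}|\mu(E_j)-C(r)|\le Kr^{1/2}$. Consequently,*

$$\Big|\mathbf EN_n(r)-\binom n2C(r)\Big|\le Knr^{1/2}.\tag{18}$$

PROOF. Fix $M$ so large that $\sum_{j>ML}(\lambda^{j/2}+D_j^{-1/2})\le Kr$. Lemma 1 disposes of the terms with $j>ML$, and $MLC(r)=o(r^{1/2})$. It suffices to prove $\sum_{j\le ML}\mu(E_j)\le Kr^{1/2}$.

*Step 1.* Fix $0<\eta<\min\{1/4,\log(1/\lambda)/50\}$. For small $r$, there are no $j\ge1$ and $x\in E_j$ such that

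$$|(T^j)'-1|\le2\eta\quad\text{throughout }B(x,r^{0.95}).\tag{19}$$

Suppose otherwise. The interval in (19) lies in $\Omega$, because $|(T^j)'|=a^j$ at 0 and 1. For $y\in B(x,r)$ and $q\le Q=[L/(50\eta)]$, induction gives

$$|T^{jq}y-x|\le(q+1)(1+2\eta)^qr\le(Q+1)r^{0.96}<r^{0.95}.$$

So $T^{jQ}$ is injective on $B(x,r)$. Then (10) gives $r\le K\lambda^Q$, which contradicts the choice of $\eta$ when $r$ is small.

*Step 2.* For $j\le ML$,

$$|E_j|\le KLr^{0.9}.\tag{20}$$

The points within $r^{0.9}$ of $\{c_1,\dots,c_j\}$ form a set of measure at most $2jr^{0.9}$. The rest of $\Omega$ is covered by $O(jL)$ intervals $J=B(y,t/4)$, where $t\ge r^{0.9}$ is the distance from $y$ to $\{c_1,\dots,c_j\}$. It is enough to show that $|E_j\cap J|\le Kr$.

If $x\in E_j\cap J$, then $T^jx\in B(y,t/3)$, so $x=\phi(T^jx)$ for an inverse branch $\phi$ on $B(y,t)$. Put $b_\phi=\min\{1,|\phi'(y)|\}$. By (11), the image of $\phi$ contains $B(x,b_\phi t/K)$. These intervals lie in $B(y,2t)$ and are disjoint for different branches. Hence $\sum b_\phi\le K$, the sum being over the branches that occur.

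If $|(T^j)'(x)-1|\le\eta$, then (11) and $r^{0.95}=o(t)$ would imply (19). Therefore $|(T^j)'(x)-1|>\eta$. Together with (11), this gives $|(T^j)'(x)-1|\ge1/(Kb_\phi)$. The map $x\mapsto T^jx-x$ is at most three-to-one on the image of $\phi$, so the points of $E_j\cap J$ in that image have measure at most $Krb_\phi$. Summing over $\phi$ proves (20).

*Step 3.* For $j,k\le ML$ and $J_k=B(c_k,r^{3/4})$,

$$|E_j\cap J_k|\le KrD_k/D_{k+j}+Kr^{1.075}.\tag{21}$$

Let $J_k'=B(c_k,2r^{3/4})$, and let $i_0$ be the first $i$ with $D_{k+i}/D_k\ge r^{-0.7}$. For $i\le\min\{i_0,j\}$ one has, uniformly,

$$(T^i)'=(1+o(1))\,(T^i)'(c_k)\quad\text{on }J_k'.$$

Indeed, by induction the earlier iterates of $J_k'$ stay within $4r^{0.05}$ of the corresponding points of the critical orbit. By (12), these points are at least $r^{0.025}$ from $c$. Each of the $O(L)$ factors in the chain rule therefore changes by a factor $1+O(r^{0.025})$.

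Suppose that $j\le i_0$ and that $E_j$ meets $J_k$. Step 1 forces $|(T^j)'(c_k)-1|>\eta$. Hence $|(T^j)'-1|\ge D_{k+j}/(KD_k)$ on $J_k$, which gives the first term in (21).

Suppose instead that $j>i_0$. Then $T^{i_0}$ maps $E_j\cap J_k$ injectively into $T^{-(j-i_0)}J_k'$ and expands by at least $r^{-0.7}/2$. By (9), the latter set has measure at most $Kr^{3/8}$. This gives the second term.

*Step 4.* For $j,k\le ML$, (20) and (21) yield

$$\int_{E_j}|x-c_k|^{-1/2}dx\le3|E_j\cap J_k|^{1/2}+r^{-3/8}|E_j|\le K(rD_k/D_{k+j})^{1/2}+Kr^{0.52}.$$

By (8) and the choice of $M$,

$$\mu(E_j)\le Kr^{1/2}\sum_{k\ge1}D_{k+j}^{-1/2}+Kr^{0.52}.$$

Assumption B shows that the sum over $j\le ML$ is $O(r^{1/2})$. □

The pairs created near the critical point are now isolated. Fix $p\ge1$ and $0<\varepsilon<1/4$. In the next two lemmas, constants may depend on both. Define

$$U=\{x:r^{1/2-\varepsilon}\le|x-c|\le r^\varepsilon\},\qquad G=\{x\in U:T^jx\notin U\text{ for }1\le j\le L^2\},$$

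and the symmetric kernels

$$H_0(x,y)=I_U(x)I_U(y)\,\#\{1\le k,l\le p:|T^kx-T^ly|\le r\},\qquad H=H_0I_{G\times G}.$$

Let $Q_e(v)$ be the number of pairs $(k,l)$ in the $e$th chain with $k,l\le p$ and $w_{kl}\ge v$. For $q\ge1$ put

$$\pi_q=(1-4\varepsilon)\sum_e|\{v>0:Q_e(v)=q\}|,\qquad A'=\sum_qq\pi_q=(1-4\varepsilon)\sum_{k\sim l;\ k,l\le p}w_{kl}.$$

**LEMMA 4.** *One has*

$$\sup_x\int H_0(x,y)\,d\mu(y)\le Kr^{1/2+\varepsilon},\qquad\int H_0\,d\mu^2\le KrL,\tag{22}$$

*and, for each $q\ge1$,*

$$\mu^2\{H=q\}=(\pi_q+o(1))rL.\tag{23}$$

PROOF. For $x\in U$ and $k\le p$, the distance $|T^kx-c_k|$ tends to zero and is at least $r^{1-2\varepsilon}/K$. By (6), a pair $(k,l)$ can contribute to $H_0(x,y)$ only if

$$k\sim l\qquad\text{and}\qquad(x-c)^2/(y-c)^2=(1+o(1))D_l/D_k.$$

So at most one chain contributes at any point $(x,y)$. Moreover, $|(T^l)'(y)|$ is then comparable to $|x-c|$, whence

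$$\int H_0(x,y)\,dy\le Kr/|x-c|.\tag{24}$$

This and Lemma 2 give (22). They also allow $\mu$ to be replaced by $\gamma$ times Lebesgue measure in proving (23).

Next $H$ is replaced by $H_0$. For $r^{1/2}\le t\le2r^\varepsilon$ and $j\ge1$, it is claimed that

$$|B(c,t)\cap T^{-j}U|\le Ktr^{\varepsilon/2}.\tag{25}$$

Choose $M$ with $\lambda^{ML}\le r$. For $j>ML$, (25) follows from (7) and (9). For $j\le ML$, put $u=r^{\varepsilon/2}$. By (12), the inverse branches $\phi$ of $T^j$ are defined on $B(c,u)$, and their images omit $c$. If $\phi(U)$ meets $B(c,t)$, then (11) forces $u|\phi'(c)|\le Kt$, so that $\phi(B(c,u/2))\subseteq B(c,Kt)$. These images are disjoint, and $\phi(U)$ occupies a fraction at most $Kr^\varepsilon/u$ of each. This proves (25).

Summing over $j\le L^2$ shows that $|B(c,t)\cap(U\setminus G)|=o(t)$, uniformly in $t$. A dyadic decomposition of $U$ and (24) now give $\iint(H_0-H)\,dx\,dy=o(rL)$.

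Finally, let $(k,l)$ be the first pair of the $e$th chain, with $k,l\le p$. Put $v(x,y)=w_{kl}|T^kx-T^ly|/r$. For the later pairs of the chain with indices at most $p$, the mean value theorem gives, uniformly on $U^2$,

$$|T^{k+i}x-T^{l+i}y|=(1+o(1))\,rv/w_{k+i,l+i}.$$

The chain therefore contributes $Q_e(v)$ to $H_0$, unless $v$ is within $o(1)$ of a jump of $Q_e$.

On $T^kU$ one has $\mathbf P^kI_U=(1+o(1))f_k$, and the distance to $c_k$ runs from order $r^{1-2\varepsilon}$ to order $r^{2\varepsilon}$. The same holds for $l$. Hence, for fixed $z>0$,

$$\gamma^2\big|\{(x,y)\in U^2:v\le z\}\big|=\gamma^2\,\frac{2zr}{w_{kl}}\,\frac{(1-4\varepsilon+o(1))L}{a\sqrt{D_kD_l}}=(1-4\varepsilon+o(1))zrL.$$

Adding over the finitely many chains proves (23). □

Let $\Pi_e$, $e\in\mathbb Z$, be independent Poisson counting processes of rate 1, and put

$$N'=\sum_{0\le i<j<n-p}H(\omega_i,\omega_j),\qquad S=\binom n2rL.$$

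For independent observations, Poisson limits of such sums go back to Silverman and Brown [14].

**LEMMA 5.** *For small $r$, $N'\le N_n(r)$. If $r\to0$ with $S$ bounded away from zero, then, uniformly in $n$,*

$$\mathbf EN'=(A'+o(1))S,\qquad\operatorname{Var}N'\le K(r^\varepsilon S^2+S).\tag{26}$$

*If also $S\to\tau\in(0,\infty)$, then $N'$ converges in law to*

$$\sum_{k\sim l;\ k,l\le p}\Pi_{l-k}\big((1-4\varepsilon)\tau w_{kl}\big).\tag{27}$$

PROOF. Visits to $G$ are more than $L^2>p$ steps apart. Thus $(i,j,k,l)\mapsto(i+k,j+l)$ maps the quadruples counted by $N'$ injectively into the pairs counted by $N_n(r)$.

Consider a product of $b$ factors $F_\alpha(\omega_{i_\alpha},\omega_{j_\alpha})$, where $b$ is fixed and each $F_\alpha$ is $H$ or $I_{\{H=q\}}$ for some $q\ge1$. Regard the index pairs as the edges of a graph, and let $m$ be the smallest difference between distinct vertices.

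If $m\le L^2$, the product vanishes. If $m>L^2$, bound each factor by $H_0$, which has $O(1)$ jumps in each variable. By Lemma 1, the expectation is at most the integral of $\prod H_0$ against the product measure, plus $K\lambda^{L^2/2}$. If $m>L^3$, Lemma 1 can be applied to $\prod F_\alpha$ itself. Since $G$ has $O(2^{L^2})$ components, the error is then at most $K2^{L^2}\lambda^{L^3/2}$. Both errors are smaller than every power of $r$.

Integrating out the leaves of a spanning tree and using (22), one sees that a connected component with $v$ vertices contributes to the integral of $\prod H_0$ a factor at most

$$KrL\,r^{(1/2+\varepsilon)(v-2)}.\tag{28}$$

Among the choices of $b$ disjoint edges, the proportion with $m\le L^3$ is $O(L^3/n)=O(r^\varepsilon)$. These choices therefore contribute in total

$$\binom n2^b\prod_\alpha\int F_\alpha\,d\mu^2+O(r^\varepsilon S^b).\tag{29}$$

With $b=1$, (29) and (23) give the mean. With $b=2$, disjoint edges contribute $(\mathbf EN')^2+O(r^\varepsilon S^2)$ to the second moment. By (28), equal edges contribute $O(S)$, and edges sharing one vertex contribute $O(Snr^{1/2+\varepsilon})=O(r^\varepsilon S^2)$. This proves (26).

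If $S\to\tau$, then $nr^{1/2+\varepsilon}\to0$. By (28), graphs having a component with three or more vertices make a vanishing contribution. Let $Y_q$ count the pairs $i<j<n-p$ with $H(\omega_i,\omega_j)=q$. By (29) and (23), the joint factorial moments of the $Y_q$ converge to those of independent Poisson variables with means $\tau\pi_q$. Since $N'=\sum qY_q$, the definition of $\pi_q$ identifies its limit law with that of (27). □

## 4. The main results

The boundary case comes first, because it provides the lower bound.

**THEOREM 1.** *Under Assumptions A through C, if $n^2r_n\log n\to\tau\in(0,\infty)$, then $N_n(r_n)$ converges in law to*

$$\sum_{k\sim l}\Pi_{l-k}(\tau w_{kl}).\tag{30}$$

*In particular, for every $\tau>0$,*

$$\lim_{n\to\infty}\mu\Big(\min_{0\le i<j<n}|\omega_i-\omega_j|>\frac{\tau}{n^2\log n}\Big)=e^{-\theta\tau}.\tag{31}$$

PROOF. Take $r=r_n$. Then $L/\log n\to2$, $S\to\tau$ and $nr^{1/2}\to0$. Proposition 2, (18) and Lemma 5 give

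$$\mu(N_n(r)\ne N')\le\mathbf E(N_n(r)-N')\to\tau(A-A').$$

As $p\to\infty$ and $\varepsilon\to0$, the right side tends to zero, while (27) increases almost surely to (30). The latter has finite mean $\tau A$. This proves the convergence in law.

The sum (30) vanishes exactly when each $\Pi_e$ vanishes at the largest of its arguments. This event has probability $e^{-\theta\tau}$. □

Discarding pairs that are close in time, as proposed by Theiler [15], does not change this limit. By Lemma 3, the pairs with lag at most $j_n=o(n)$ have expected number $O(nr^{1/2}+nj_nrL)=o(1)$.

**THEOREM 2.** *Let Assumptions A through C hold, and let $r_n\to0$. Then $C_n(r_n)/C(r_n)\to1$ in measure if and only if $n^2r_n\log n\to\infty$. In that case there is $\eta_0>0$ such that, whenever $r_n\le\delta_n\to0$,*

$$\sup_{r_n\le r\le\delta_n}\mathbf E\Big|\frac{C_n(r)}{C(r)}-1\Big|\to0,\qquad\mu\Big(\inf_{r_n\le r\le\delta_n}\frac{C_n(r)}{C(r)}\ge\eta_0\Big)\to1.\tag{32}$$

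PROOF. If (4) fails, then $n^2r_n\log n\le\tau$ along a subsequence, for some $\tau$. Along it, (31) shows that $C_n(r_n)=0$ with probability at least $e^{-\theta\tau}+o(1)$.

Suppose that (4) holds. Then $S\to\infty$ uniformly for $r_n\le r\le\delta_n$, as one sees by treating $r\le1/n$ and $r>1/n$ separately. Proposition 2 and (18) give $\mathbf EN_n(r)=(A+o(1))S$. By Lemma 5,

$$\mathbf E|N_n(r)-AS|\le\mathbf E(N_n(r)-N')+\mathbf E|N'-A'S|+(A-A')S\le\big(2(A-A')+o(1)\big)S.$$

Since $A'$ can be taken arbitrarily close to $A$, the first part of (32) follows, and with it ratio consistency.

For the second part, take $p=1$ and $\varepsilon=1/8$. Chebyshev's inequality and (26) give

$$\mu\big(N_n(r)<A'S/2\big)\le K(r^{1/8}+S^{-1}).$$

Sum this over the radii $r=2^ir_n\le\delta_n$. Both terms are dominated by geometric series, so the sum is at most $K\delta_n^{1/8}+K/(n^2r_n\log(1/r_n))$, which tends to zero. Monotonicity of $C_n$ and Proposition 2 extend the lower bound to the intermediate radii. □

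Now consider deterministic designs, one for each $n$. Write the radii as $e^{-t_1},\dots,e^{-t_m}$, let $\bar t$ be the mean of the $t_i$, and put $L_n=\max t_i$. Call the sequence of designs *broad* if

$$\min_it_i\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac1{mL_n^2}\sum_i(t_i-\bar t)^2>0.$$

The estimator is

$$\hat\nu_n=-\sum_i\alpha_i\log C_n(e^{-t_i}),\qquad\alpha_i=\frac{t_i-\bar t}{\sum_j(t_j-\bar t)^2}.$$

It is *consistent* if it is defined with probability tending to one and converges to $\nu=1$ in measure. Below, $o_\mu(1)$ denotes a term that tends to zero in measure.

**THEOREM 3.** *Under Assumptions A through C, the estimator from a broad sequence of designs is consistent if and only if $n^2e^{-L_n}\log n\to\infty$. In that case*

$$1-\hat\nu_n=\sum_i\alpha_i\log t_i+\frac{o_\mu(1)}{L_n},\tag{33}$$

*and for every $\delta>0$,*

$$\mu\Big(1-\hat\nu_n\ge\frac{1-\delta}{2\log n}\Big)\to1.\tag{34}$$

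*The constant $1/2$ in (34) is the largest that is valid for all consistent broad sequences.*

PROOF. If the condition fails, (31) shows that $\hat\nu_n$ is undefined with probability bounded away from zero along a subsequence.

Suppose that it holds. One has $\sum\alpha_i=0$ and $\sum\alpha_it_i=1$. Broadness and the Cauchy–Schwarz inequality give $\sum|\alpha_i|\le K/L_n$. Put $R_i=C_n(e^{-t_i})/C(e^{-t_i})$. By Proposition 2, uniformly in $i$,

$$\log C_n(e^{-t_i})=\log A-t_i+\log t_i+\log R_i+o(1).$$

On the event in (32), $|\log R_i|\le K|R_i-1|$ for every $i$. The first part of (32) gives $\mathbf E\sum|\alpha_i||R_i-1|=o(1/L_n)$. This proves (33).

The sum in (33) is the average of the chord slopes $(\log t_i-\log t_j)/(t_i-t_j)$, with weights proportional to $(t_i-t_j)^2$. It therefore lies between $1/L_n$ and $1/\min t_i$. The upper bound gives consistency. The lower bound gives (34), because eventually $L_n\le2\log n+\log\log n$.

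For sharpness, take the two radii $n^{-2}$ and $n^{-2u}$, where $0<u<1$. By (33), $(1-\hat\nu_n)\log n$ converges in measure to $\log(1/u)/(2(1-u))$. This tends to $1/2$ as $u\to1$. □

**COROLLARY 1.** *Under Assumptions A through C, Serinko's design (3) with $r_n\to0$ is consistent if and only if $n^2r_n\log n\to\infty$, and then (5) holds. Every consistent choice of $r_n$ satisfies*

$$(1-\hat\nu_n)\log n\ge9-12\log2+o_\mu(1),$$

*with equality for $r_n=n^{-2}$.*

PROOF. Here $L_n=\log(1/r_n)+O(1)$, and the points $t_i/L_n$ become uniformly distributed on $[1/2,1]$. The designs are therefore broad. If $X$ is uniform on $[1/2,1]$, then

$$L_n\sum_i\alpha_i\log t_i\to\frac{\operatorname{Cov}(X,\log X)}{\operatorname{Var}X}=48\Big(\frac38-\frac12\log2\Big)=18-24\log2.$$

Apply Theorem 3 and the bound $L_n\le(2+o(1))\log n$. □

## 5. Examples

**EXAMPLE 1** (The parameter value 4). Here $h(x)=1/(\pi\sqrt{x(1-x)})$, and $\mu$ is mixing.

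*Assumptions.* One has $c_1=1$, $c_k=0$ for $k\ge2$, and $D_k=4^{k-1}$. So Assumptions A through C hold.

*Constants.* Since $\gamma=2/\pi$, one finds $w_{kl}=2\pi^{-2}2^{2-k-l}$. The related pairs are $(1,1)$ and all pairs with $k,l\ge2$. The largest weight is $2/\pi^2$ in the chain $e=0$, and $2^{-|e|}/(2\pi^2)$ in each other chain. Hence $A=4/\pi^2$ and $\theta=3/\pi^2$.

Along every chain the weights decrease by the factor 4. By superposition, (30) has the law of

$$\sum_{i\ge0}\Pi_0\big(3\tau4^{-i}/\pi^2\big).$$

The smallest distance between two of the $n$ observations, multiplied by $n^2\log n$, is asymptotically exponential with mean $\pi^2/3$.

*Accuracy.* With the choice $r_n=n^{-1/(2+2\varepsilon_0)}$ of [13], $(1-\hat\nu_n)\log n$ converges in measure to $(1+\varepsilon_0)(36-48\log2)$, which is about $2.73(1+\varepsilon_0)$. The best value over all consistent choices of $r_n$ is $9-12\log2$, which is about $0.68$.

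**EXAMPLE 2** (Typical parameters). Only countably many parameters have a finite critical orbit. Thus, for almost every parameter satisfying Assumption A, the theorems apply and $k\sim l$ only when $k=l$.

*Constants.* With $\kappa=2\gamma^2/a$,

$$A=\kappa\sum_{k\ge1}\frac1{D_k},\qquad\theta=\frac{\kappa}{\min_kD_k},$$

and the limit (30) is $\sum_{k\ge1}\Pi_0(\kappa\tau/D_k)$. Each point of $\Pi_0$ represents two passages at almost equal distances from $c$. The fold brings the two orbits together, and their separation then follows the derivatives $D_k$.

*Accuracy.* The boundary law depends on the whole critical orbit. The condition (4) and the error constant in (5) are the same as in Example 1.

## REFERENCES

[1] AVILA, A. and MOREIRA, C. G. (2005). Statistical properties of unimodal maps: the quadratic family. *Ann. of Math.* **161** 831–881.

[2] BAKER, S. and TODD, M. (2026). Pair correlation statistics for dynamical systems. arXiv:2606.17880.

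[3] BARROS, V., LIAO, L. and ROUSSEAU, J. (2019). On the shortest distance between orbits and the longest common substring problem. *Adv. Math.* **344** 311–339.

[4] CABY, T., GIANFELICE, M., SAUSSOL, B. and VAIENTI, S. (2022). Topological synchronisation or a simple attractor? arXiv:2210.07941.

[5] COLLET, P. (2001). Statistics of closest return for some non-uniformly hyperbolic systems. *Ergodic Theory Dynam. Systems* **21** 401–420.

[6] CUTLER, C. D. (1991). Some results on the behavior and estimation of the fractal dimensions of distributions on attractors. *J. Statist. Phys.* **62** 651–708.

[7] DEDECKER, J. and PRIEUR, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* **132** 203–236.

[8] GRASSBERGER, P. and PROCACCIA, I. (1983). Measuring the strangeness of strange attractors. *Phys. D* **9** 189–208.

[9] KELLER, G. (1990). Exponents, attractors and Hopf decompositions for interval maps. *Ergodic Theory Dynam. Systems* **10** 717–744.

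[10] KELLER, G. and NOWICKI, T. (1992). Spectral theory, zeta functions and the distribution of periodic points for Collet–Eckmann maps. *Comm. Math. Phys.* **149** 31–69.

[11] NOWICKI, T. (1993). Some dynamical properties of S-unimodal maps. *Fund. Math.* **142** 45–57.

[12] RUELLE, D. (2009). Structure and $f$-dependence of the a.c.i.m. for a unimodal map $f$ of Misiurewicz type. *Comm. Math. Phys.* **287** 1039–1070.

[13] SERINKO, R. J. (1994). A consistent approach to least squares estimation of correlation dimension in weak Bernoulli dynamical systems. *Ann. Appl. Probab.* **4** 1234–1254.

[14] SILVERMAN, B. and BROWN, T. (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* **15** 815–825.

[15] THEILER, J. (1986). Spurious dimension from correlation algorithms applied to limited time-series data. *Phys. Rev. A* **34** 2427–2432.

[16] YOUNG, L.-S. (1992). Decay of correlations for certain quadratic maps. *Comm. Math. Phys.* **146** 123–138.

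[17] ZHAO, B. (2024). Closest distance between iterates of typical points. *Discrete Contin. Dyn. Syst.* **44**.
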